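# On The Computational Power Of Linear Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recurrent nets with no activation function, in which the new state is an affine function of the old state and of some binary inputs. We prove that, given guess lines, such nets simulate all non-deterministic Turing Machines, taking time $O(M^{1+\varepsilon})$ for $M$ machine steps. The processors need not even be connected to one another. It is enough to run $O(1/\varepsilon)$ independent leaky integrators and to ask whether their sum equals 1. Nets of three such processors accept all recursively enumerable languages, and in polynomial time they accept exactly NP. Among nets whose leak rates are powers of one rational number, as ours are, we prove unconditionally that three processors are needed for polynomial slowdown, and $\Omega(1/\varepsilon)$ for time $O(M^{1+\varepsilon})$.

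## 1 INTRODUCTION

Siegelmann and Sontag [14] showed that finite nets with a saturated-linear activation simulate Turing Machines, and that the addition of a guess line lets them simulate non-deterministic ones. They remarked that their activation combines two ingredients, each of which seems weak by itself. Thresholds alone give finite automata. With a linear activation and no inputs, the halting question becomes Skolem's problem on zeros of linear recurrences, which they expected to be decidable.

We show that *for non-deterministic computation the linear ingredient is enough*, with almost no loss of time. Our nets have the form

$$x_j^+=\lambda_jx_j+b_j\cdot u+c_j\quad(j=0,\ldots,N-1),\qquad y=x_0+\cdots+x_{N-1}, \tag{1}$$

where $0<\lambda_j<1$ and the binary vector $u$ holds the data and the guesses. A word is accepted if some guess makes $y=1$. No processor reads another, no input multiplies a state, and nothing is tested before the moment of acceptance.

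For nets (1) whose rates $\lambda_j$ are powers of a common rational number, the time needed to simulate $M$ steps is as follows.

| Processors | Sufficient | Necessary in general |
|---|---|---|
| $N\le2$ | — | $2^{\Omega(M/\log^2M)}$ |
| $N=3$ | $M^{3+\varepsilon}$ | $M^{2-o(1)}$ |
| $N\ge7$ | $M^{1+4/(N-4)+\varepsilon}$ | $M^{1+1/(N-2)-o(1)}$ |

### 1.1 RELATED WORK

Guesses are known to be powerful in two neighboring models. If a guess selects the matrix to be applied, one has a high-order net, and undecidability follows from Post's correspondence problem, as in [11]. If inequalities may be imposed on the state at every step, guesses can imitate saturation directly [4]. Neither device is available in (1).

The closest work on additive inputs is that of Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [8]. They prove that reachability is undecidable when the inputs range over a finite union of affine subspaces. One such input can transfer an arbitrary vector from one block of the state to another. Derksen and Masser [6] prove that one cannot decide whether a sum of linear recurrences, taken at independent indices, ever vanishes. Their proof uses Hilbert's tenth problem and non-diagonalizable recurrences; see also [10]. Alsmann and Lange [2] obtain undecidability and NP-completeness for state space models, in which linear recurrences alternate with nonlinear maps. We know of no earlier polynomial-time simulation by a fixed linear system with additive binary inputs and unconstrained states.

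Several of our tools are borrowed. That relating positions $i$ and $2i$ leads to undecidability goes back to Robinson [13]. The checkers of Section 3.1 are a variant of equality languages [7]. The verification of a computation by means of time stamps and a permutation comes from [9] and [5]. Lemma 3.4 is a classical type of estimate obtained from Padé approximation ([3], [12]); we include a proof of the form we need. The passage from such an estimate to a density statement follows the idea of [15].

### 1.2 CONSEQUENCES AND FUTURE WORK

The result has three consequences, proved in Section 6.

- Linear nets and non-deterministic Turing Machines have the same polynomial time classes, up to an arbitrarily small change of exponent.
- Subset sum is NP-complete even when the summands are the initial terms of one fixed linear recurrence sequence.
- The question of [14], whether a given processor ever takes the value 0, is undecidable for a fixed linear net once a single binary guess line is attached.

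Both the discreteness of the guesses and the equality test matter for efficiency. If guesses range over $[0,1]$, acceptance at a given time is a linear program. If the test is $y\ge1$, each guess bit can be set by the sign of its coefficient. In both cases polynomial time yields only languages in P.

Some questions remain. The constants 1 and 4 in the table do not match. Our lower bound does not cover arbitrary linear nets, so a linear-time simulation by those is not excluded. Also, we use several guess lines when the word arrives on a data line, whereas [14] uses one. Our reduction to one line places the word in the initial state.

Section 2 states the results, Section 3 collects the tools, and Section 4 gives the simulation. Section 5 proves the lower bound.

## 2 STATEMENT OF RESULTS

**Definition 2.1** A *linear net* with $g$ guess lines is a system

$$x(0)=0,\qquad x(t)=Ax(t-1)+Bu(t)+c,\qquad y(t)=w\cdot x(t),$$

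with rational $A,B,c,w$ and inputs $u(t)=(D(t),V(t),G(t))\in\{0,1\}^{2+g}$. It is *commensurable* if it has the form (1) with $\lambda_j=z^{s_j}$, for a rational $0<z<1$ and positive integers $s_j$, called the *speeds*. □

A binary word $\omega=\omega_1\cdots\omega_n$ is presented on the data and validation lines: $D(t)=\omega_t$ and $V(t)=1$ for $1\le t\le n$, and both are 0 afterwards. The net *accepts $\omega$ at time $T$* if $y(T)=1$ for some guess $G$. It accepts a language $L$ *in time $t(n)$* if each $\omega\in L$ is accepted at some time $T\le t(|\omega|)$ and no other word is ever accepted.

**Theorem 1** *Suppose that $N\ge3$ and $\alpha>3$, or that $N\ge7$ and $\alpha>N/(N-4)$. For every non-deterministic multi-tape Turing Machine $\mathcal M$ there are a commensurable net with $N$ processors and a constant $c$ with the following properties.*

*If $\mathcal M$ does not accept $\omega$, the net never accepts $\omega$. If $\mathcal M$ accepts $\omega$ within $M$ steps, where $M>|\omega|$, the net accepts $\omega$ at every time $T\ge cM^\alpha$.*

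**Theorem 2** *There is a language $L$, accepted by a multi-tape Turing Machine in linear time, with the following property. If a commensurable net with $N\ge2$ processors accepts $L$ in time $t(n)$, then*

$$t(n)^{(N-2)/(N-1)}\,\log t(n)=\Omega(n/\log^2n)$$

*along the lengths $n=(\ell+1)2^\ell$.*

Here is the idea behind Theorem 1. Call $i$ the *age* of an input applied $i$ steps before the test. Processor $j$ multiplies this input by $z^{s_ji}$, so for small $z$ it writes the input at digit $s_ji$ of $y$. Cancellation in $y$ can therefore compare the guess with a *dilated* copy of itself. To verify a computation, however, we want to compare the guess with copies *translated* by long distances.

On a logarithmic scale of ages, the dilations are translations by the fixed amounts $\log(s_j/s_{j'})$. We send a copy of the guessed computation through many of them, so that it comes back displaced by the distance we want. An estimate for linear forms in logarithms shows that this trip can be kept short, and that only boundedly many of the intermediate copies overlap at any position.

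## 3 PRELIMINARIES

### 3.1 CHECKERS

Let $\Gamma$ be a finite alphabet. A *track* is a map $P$ that assigns to each letter of $\Gamma$ a symbol or a blank. For $\gamma\in\Gamma^*$, we let $P(\gamma)$ be the resulting string with the blanks deleted. Each of its symbols has a position in $\gamma$.

A *link* is a pair $(P,Q)$ of tracks. It *holds* in $\gamma$ if $P(\gamma)=Q(\gamma)$, and corresponding symbols of the two strings are then called *partners*.

**Definition 3.1** A *checker* consists of a regular language $\mathcal R\subseteq\Gamma^+$, finitely many links, and an input track $I$. A *certificate* for $\omega$ is a word $\gamma\in\mathcal R$ with $I(\gamma)=\omega$ in which all links hold. It is *rigid* if

- the symbols of $I$ occupy the first $|\omega|$ positions, and
- for each link $(P,Q)$ there is an integer $\Delta$ such that every symbol on $P$, in position $m$ say, has its partner in position $m+\Delta$. □

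We often describe links in the following terms. A *packet* is a nonempty string whose first symbol, and no other, is marked. Some packets written in $\gamma$ are *sent* and some are *received*, each under one of finitely many labels, which is recorded along the packet. Every label has a link. Its first track shows the packets sent under that label, and its second track shows those received. Packets on the same track will never overlap. A *relay* is a packet that is both received and sent, possibly under different labels.

**Lemma 3.2** If the links of all labels hold, then the packets sent and the packets received, relays omitted, form the same multiset.

*Proof.* The marks determine how each track splits into packets, so the two multisets agree for each label. Add over the labels and cancel the relays. ∎

### 3.2 A RESTATEMENT

Put $k=N-1$, let $q\ge2k^2$ be an integer, and take the speeds

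$$s_j=q+j,\qquad j=0,\ldots,k.$$

In a word of length $T$, position $t$ has age $T-t$. A track is *sparse* in a word if its symbols are at least 10 positions apart. A *geared link* is a link $(P,Q)$ together with two speeds $s,s'$. It *meshes* in $\gamma$ if it holds and the ages $i$ (on $P$) and $i'$ (on $Q$) of any two partners satisfy

$$|si-s'i'|\le4q. \tag{2}$$

If $P$ is sparse, any bijection between the symbols of the two tracks that satisfies (2) preserves order, because $10s>8q$. So the link meshes as soon as such a bijection pairs equal symbols.

**Lemma 3.3** Suppose that each letter of $\Gamma$ contains a data bit and a validation bit. Let $\mathcal R\subseteq\Gamma^+$ be regular, and take finitely many geared links whose tracks are sparse in all words of $\mathcal R$. There is a commensurable net with $N$ processors that accepts $\omega$ at time $T$ if and only if some $\gamma\in\mathcal R$ of length $T$ has the bits $D(t),V(t)$ in each position $t$ and makes all the links mesh.

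*Proof.* Take a non-deterministic automaton that recognizes $\mathcal R$ when reading in order of increasing age. We may assume that it has one initial state $p_0$, one final state $p_1\ne p_0$, and no transition out of $p_1$. An *item* $a$ is a transition, including its letter, together with an integer $r_e(a)\in[-4q,4q]$ for each link $e$. There is one guess line $G_a$ for each item. Write

$$\widehat G_a(Z)=\sum_{0\le i<T}G_a(T-i)Z^i,$$

and define $\widehat D$, $\widehat V$ and $\widehat 1$ in the same way. The identities

$$\sum_a\widehat G_a=\widehat 1,\qquad\sum_{a\text{ has data bit }1}\widehat G_a=\widehat D,\qquad\sum_{a\text{ has validation bit }1}\widehat G_a=\widehat V \tag{3}$$

say that exactly one item is guessed at each step, and that its bits are correct. The identities

$$\sum_{a\text{ leaves }p}\widehat G_a(Z)-Z\sum_{a\text{ enters }p}\widehat G_a(Z)=\begin{cases}1&p=p_0\\0&p\ne p_0,p_1\end{cases} \tag{4}$$

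then say that the transitions form an accepting run. (The coefficient of $Z^T$ forces the run to end in $p_1$.) Finally, for each link $e=(P,Q)$ with speeds $s,s'$ and each symbol $\sigma$, impose

$$\sum_{P(a)=\sigma}Z^{r_e(a)}\widehat G_a(Z^{s})=\sum_{Q(a)=\sigma}\widehat G_a(Z^{s'}). \tag{5}$$

These identities say that equal symbols can be paired so that $si+r_e=s'i'$. The offsets $r_e$ can be chosen in this way exactly when the link meshes.

Replace $Z$ by $Z^{s_0}$ in (3) and (4). List all the identities as $F_0=1$, $F_1=\cdots=F_{E-1}=0$, starting with (4) for $p_0$. Together they are equivalent to the single identity

$$F(\zeta):=\sum_{\nu=0}^{E-1}\zeta^\nu F_\nu(\zeta^E)=1.$$

The Laurent polynomial $F-1$ has integer coefficients, bounded by a constant $K$ that depends neither on $T$ nor on the inputs. Fix a power $\zeta_0$ of $1/2$ with $\zeta_0<1/(K+2)$. If $F-1$ is not zero, its lowest term outweighs all the others at $\zeta_0$. Hence the identities hold if and only if $F(\zeta_0)=1$.

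Collecting terms by speed gives

$$F(\zeta_0)=\sum_{j=0}^k\ \sum_{0\le i<T}\lambda_j^i\,\bigl(b_j\cdot u(T-i)+c_j\bigr),\qquad\lambda_j=\zeta_0^{Es_j},$$

with fixed rational $b_j,c_j$. This is the output $y(T)$ of (1). ∎

### 3.3 THE LOGARITHMS OF THE SPEEDS

Let $\theta_j=\log(1+j/q)$, so that $\theta_0=0$. Write $\theta=(\theta_1,\ldots,\theta_k)$, and let $\|\cdot\|$ be the maximum norm.

**Lemma 3.4** Let $k\ge2$ and $\delta>0$. For every sufficiently large $q$ there is $c_0>0$ such that

$$|a\cdot\theta|\ge c_0\|a\|^{-r-\delta}$$

whenever $a\in\mathbb Z^k$ is nonzero and has at most $r$ nonzero entries.

*Proof.* We may assume that the support $J$ of $a$ has exactly $r$ elements. Put

$$f(x)=x\prod_{j\in J}(x-j),\qquad\psi=\sum_{j\in J}a_j\mathbf 1_{[0,j]},\qquad\Lambda=a\cdot\theta=\int\frac{\psi(x)}{x+q}\,dx.$$

Let $m\ge1$. For a real polynomial $p$ of degree at most $r$, let $\Phi_p=(pf^m)^{(m)}/m!$. Integrating by parts $m$ times on each $[0,j]$ gives

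$$\int\frac{\psi\,p\,f^m}{(x+q)^{m+1}}\,dx=\int\frac{\psi\,\Phi_p}{x+q}\,dx=\Phi_p(-q)\Lambda+\rho_p, \tag{6}$$

where

$$\rho_p=\int\psi(x)\,\frac{\Phi_p(x)-\Phi_p(-q)}{x+q}\,dx.$$

We claim that $\rho_p\ne0$ for some $p\in\{1,x,\ldots,x^r\}$. Suppose not, so that $\rho_p=0$ for every $p$ of degree at most $r$. The function $\psi f^m$ has constant sign on each of the $r$ intervals between consecutive roots of $f$, and is nonzero on the last. So there is a nonzero $p_0$ of degree at most $r-1$, with all roots in $J$, such that $p_0\psi f^m\ge0$.

Choose a nonzero $p_1$ of degree at most 1 such that $p=p_0p_1$ satisfies the linear condition $\Phi_p(-q)=0$. The left side of (6) then vanishes, so $p_1$ has a root in $[0,k]$. Thus $pf^m$ has degree greater than $m$ and has all its roots in $[0,k]$. By Rolle's theorem, all roots of $\Phi_p$ lie there too. This contradicts $\Phi_p(-q)=0$ and proves the claim.

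Fix a monomial $p$ with $\rho_p\neq0$. The polynomial $\Phi_p$ has degree at most $r(m+1)$ and integer coefficients of size $2^{O(m)}$. The denominator of $\rho_p$ divides $\operatorname{lcm}(1,\ldots,r(m+1))$, which is $2^{O(m)}$ by Chebyshev's bound. So there is $C>1$, depending only on $k$, such that

$$|\rho_p|\ge C^{-m},\qquad|\Phi_p(-q)|\le C^mq^{r(m+1)},$$

and the left side of (6) is at most $\|a\|C^mq^{-m}$ in absolute value.

Take $q>C^2$ so large that $C^2q^r\le(q/C^2)^{r+\delta}$ for all $r\le k$. Let $m\ge1$ be least with $(q/C^2)^m\ge2\|a\|$. Then $(q/C^2)^m\le2q\|a\|$, and (6) gives $|\Phi_p(-q)\Lambda|\ge C^{-m}/2$. Therefore

$$|\Lambda|\ge\tfrac12q^{-r}(C^2q^r)^{-m}\ge\tfrac12q^{-r}(2q\|a\|)^{-r-\delta}.\qquad∎$$

**Lemma 3.5** For such a $q$ there is $C_1\ge1$ with the following property. For all real $H\ge1$ and $|\tau|\le1$, some $a\in\mathbb Z^k$ satisfies

$$\|a\|\le C_1H^{2+\delta},\qquad|\tau-a\cdot\theta|\le H^{1-k}.$$

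*Proof.* Since $\sum\theta_j\le1$, the numbers $a\cdot\theta$ with $a\in\{0,\ldots,2^i\}^k$ lie in $[0,2^i]$. The pigeonhole principle and Lemma 3.4 give a vector $a^{(i)}$, of norm at most $2^i$, for which $\Lambda_i=a^{(i)}\cdot\theta$ satisfies

$$c_02^{-i(k+\delta)}\le|\Lambda_i|\le2^{-i(k-1)}.$$

Put $\tau_0=\tau$ and $\tau_i=\tau_{i-1}-m_i\Lambda_i$, where $m_i$ is $\tau_{i-1}/\Lambda_i$ rounded toward zero. Then $|\tau_i|\le2^{-i(k-1)}$, and so $|m_i|=O(2^{i(1+\delta)})$. Stop at the first $i$ with $2^i\ge H$, and take $a=\sum m_ia^{(i)}$. ∎

## 4 PROOF OF THEOREM 1

Section 4.1 turns a machine into a checker with short rigid certificates. Section 4.2 builds a translation out of dilations. Section 4.3 combines the two and applies Lemma 3.3.

### 4.1 CONSTRUCTION OF A CHECKER

**Proposition 4.1** For each non-deterministic multi-tape machine, over any input alphabet, and each $\varepsilon>0$, there is a checker under which only accepted words have certificates. A word $\omega$ accepted within $M>|\omega|$ steps has a rigid certificate of length $O(M^{1+\varepsilon})$.

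*Proof.* As in [14], replace each tape by two stacks. At the cost of a constant factor in $M$, we may assume the following. The input is read once, from left to right. Each step reads a letter, pushes a symbol, pops a specified symbol, or only changes the control state. The stacks start empty, and the machine accepts by reaching a final state with the input used up and all stacks empty.

A certificate is divided into *records*, whose first positions are marked. The fields of a record are written one above another and padded to its length. Integers are written in binary, lowest digit first. A finite automaton can thus check that two fields of a record are equal, that one is the successor of the other, or that one is the other with its first letter removed.

The *main* records come first and are followed by *relay* records. The input track must occupy an initial segment of the main records. The part of it lying in the $t$th record is the *block* $B_t$.

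• **Stage 1: the main records.** Each main record shows a *status* before and after one move. A status consists of a control state, a time, a pointer $\pi_i$ for each stack, a buffer of input letters, and a count of fetched blocks. The pointer is meant to be the time at which the top symbol was pushed, or 0 if the stack is empty. A main record also has an *offer* and a *claim* in each of two lists. These are null unless specified below.

The language $\mathcal R$ requires the first status to have the initial state, time 1, zero pointers, zero count and an empty buffer. The last status must have a final state, zero pointers and an empty buffer. Each move advances the time by one, and is idle, a fetch, or a step permitted by the machine's table. The rules are as follows, with everything not mentioned left unchanged.

- A reading step removes the letter read from the front of the buffer.
- Pushing $\sigma$ on stack $i$ at time $t$ offers $(i,t,\sigma,\pi_i)$ in the first list, and sets the pointer to $t$.
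- Popping $\sigma$ from stack $i$ changes $\pi_i$ to some $\pi_i'$, and claims $(i,\pi_i,\sigma,\pi_i')$ in the first list.
- A fetch requires an empty buffer. It raises the count by one, to $b$ say, puts some word $B$ in the buffer, and claims $(b,B)$ in the second list.
- Whatever its move, a record with time $t$ and a nonempty block $B$ offers $(t,B)$ in the second list.

One link compares the later statuses of all main records but the last with the earlier statuses of all but the first, marks included. If it holds, each move starts where the previous one ended, and record $t$ has time $t$.

Suppose also that in each list the offers and the claims form the same multiset. Within a list, no two non-null offers have the same time stamp, and none has stamp 0. By induction on $t$, the pointers have their intended meaning and every pop is legal. Indeed, the claim of a pop must equal the offer made when the current top symbol was pushed, and this offer names both that symbol and the pointer beneath it. In the same way, the fetches load all the nonempty blocks, in order. The records therefore describe an accepting run on the input.

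Conversely, an accepting run can be written in this form with $O(M)$ moves. Its offers and claims match, since every pushed symbol is popped and every nonempty block is fetched.

• **Stage 2: matching offers with claims.** We treat the two lists separately, in parallel fields. Fix an integer $d>1/\varepsilon$ and use $2d+2$ labels per list. Each main record sends its offer and receives its claim, null entries included. Each relay record holds one relay. By Lemma 3.2, offers and claims agree as multisets in any certificate. So only accepted words have certificates.

To build a rigid certificate, add idle moves until the number of main records is $K=H^d=O(M)$, with $K>|\omega|$ and $H\ge2$ an integer. Give all records the length $\ell=\lceil\log_2(K+2)\rceil$. Identify $\{0,\ldots,K-1\}$ with the grid $\{0,\ldots,H-1\}^d$ by base-$H$ digits.

Any permutation of this grid can be carried out in $F=(2d-1)H$ rounds, each of which exchanges some disjoint pairs of neighbors. This follows from two bounds in [1]: a path on $H$ vertices needs at most $H$ rounds, and a Cartesian product needs at most twice the number for its first factor plus the number for its second. Apply this to a permutation taking offers to equal claims.

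Call the main records frame 0. Append frames $1,\ldots,F$, of $K$ relay records each, showing the packets after each round. From one frame to the next, a packet moves by $K\ell$ or by $(K\pm H^j)\ell$ positions, where $0\le j<d$. From frame $F$ it moves by $-FK\ell$ positions to its claim. Give each of these $2d+2$ displacements its own label. The link of Stage 1 has displacement $\ell$. The certificate is then rigid, and its length is $(F+1)K\ell=O(M^{1+\varepsilon})$. ∎

### 4.2 TRANSLATION BY DILATIONS

Choose $\beta<\alpha$ satisfying the same hypothesis as $\alpha$ in Theorem 1. Choose $\delta>0$ so small that $\kappa=2+\delta$ satisfies

$$1+\kappa<\beta\quad\text{if }\beta>3,\qquad\qquad\frac1\beta+\frac{\kappa^2}{N}<1\ \text{ and }\ \frac\kappa N<\frac13\quad\text{if }\beta\le3. \tag{7}$$

The second case is possible because there $N\ge7$ and $1/\beta<1-4/N$. Fix $q\ge2k^2$ as in Lemma 3.4, and note that $\theta_k\le1/4$. For a time $T$, put

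$$X=T-1,\qquad h=20/X,\qquad W=\lfloor T^{1/\beta}\rfloor,\qquad\eta=Wh.$$

We take $T$ large enough that $\eta\le\theta_k/5$.

**Lemma 4.2** For all sufficiently large $T$ and all $|\tau|\le\eta$, there is a finite sequence of real numbers, starting at 0 and ending at $\tau$, with these properties.

(a) Each increment is within $1/(2X)$ of $\theta_{j'}-\theta_j$, for some $0\le j,j'\le k$.

(b) The inner terms, that is, all but the first and the last, lie in $[0,1/2]$.

(c) The inner terms can be divided into $N$ classes so that any two terms in one class differ by at least $2\eta$.

*Proof.* We first find a positive integer $S$ and a vector $a\in\mathbb Z^k$ such that

$$\|a\|\le S,\qquad|\tau-a\cdot\theta|\le S/X\le\eta,\qquad c_0S^{-\kappa}\ge3\eta. \tag{8}$$

If $\beta>3$, take $a=0$ and $S=20W$. Then $S/X=\eta$, and $\eta S^\kappa=O(T^{(1+\kappa)/\beta-1})$ tends to 0 by (7).

If $\beta\le3$, apply Lemma 3.5 with $H=T^{1/N}$, and take $S=\lceil C_1H^\kappa\rceil$. The error is at most $H^{1-k}=H^2/T\le S/X$. By (7), $S=o(W)$, and $\eta S^\kappa=O(T^{1/\beta-1+\kappa^2/N})$ tends to 0.

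So (8) holds for large $T$ in both cases. Put $\Lambda=a\cdot\theta$. Then $|\Lambda|\le2\eta<\theta_k/2$.

Step from 0 to $\theta_k$. Then walk modulo $\theta_k$, taking representatives in $[\theta_k/2,\,3\theta_k/2)$, along the following $k+1=N$ *legs*:

- for each $j=1,\ldots,k-1$, a leg of $|a_j|$ steps by $\operatorname{sign}(a_j)\,\theta_j$;
- a leg of $S$ steps by $\theta_1$;
- a leg of $S$ steps by $-\theta_1$.

Each increment of this walk has the form $\pm\theta_j$ or $\pm(\theta_j-\theta_k)$, and the walk ends at $\theta_k+\Lambda$. For $t=1,\ldots,2S$, add $t(\tau-\Lambda)/(2S)$ to the $t$th point reached in the last two legs. The walk now ends at $\theta_k+\tau$, and we take a last step to $\tau$. Properties (a) and (b) follow from (8).

The classes are the sets of points reached in each leg, with the starting point $\theta_k$ added to the first. Before the correction, two points in one class differ by $m\theta_j+m'\theta_k$, where $1\le j<k$, $0<|m|\le S$ and $|m'|\le S$. By Lemma 3.4 with $r=2$, their distance is at least $c_0S^{-\kappa}\ge3\eta$. The correction changes it by at most $\eta$. This proves (c). ∎

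### 4.3 A LAYOUT OF THE CONSTRUCTION

Call a nonempty binary string of length at most 20 a *chunk*. Let $\mathcal M'$ be a machine that reads a word of chunks and simulates $\mathcal M$ on their concatenation. Apply Proposition 4.1 to $\mathcal M'$, with $1+\varepsilon=\alpha/\beta$. This gives a checker with alphabet $\Gamma$, language $\mathcal R$, input track $I$ and links $(P_e,Q_e)$.

**The net.** We apply Lemma 3.3 to a new alphabet. Its letters contain a data bit, a validation bit, a *home* entry which is a letter of $\Gamma$ or a blank, and an entry in each of $N$ *lanes* for every link $e$. They also carry the marks and labels of packets. The new regular language requires the following.

1. The validation bits form a word in $1^*0^+$.
2. The home letters start in position 1, are at least 10 positions apart, and spell a word $\gamma\in\mathcal R$.
3. The $I$-symbol of each home letter is the string of validated data bits from its position up to, but excluding, the next home letter (or up to the end of the word). It is blank if that string is empty.
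4. For each $e$, the string $P_e(\gamma)$, if nonempty, is sent from home as one packet, and $Q_e(\gamma)$, if nonempty, is received at home as one packet. Each lane of $e$ is sparse and holds a sequence of relays.

A label specifies $e$, the place of sending, the place of receipt (each is home or a lane of $e$), and two speeds. Its link is geared with those speeds.

**Only accepted words pass.** Suppose the net accepts $\omega$ at some time. By conditions 1–3, $I(\gamma)$ is a division of all of $\omega$ into chunks. Lemma 3.2, applied to the labels belonging to $e$, gives $P_e(\gamma)=Q_e(\gamma)$. So $\gamma$ is a certificate, $\mathcal M'$ accepts $I(\gamma)$, and $\mathcal M$ accepts $\omega$.

**All accepted words pass.** Suppose that $\mathcal M$ accepts $\omega$ within $M>|\omega|$ steps, and that $T\ge cM^\alpha$. If $c$ is large, Lemma 4.2 applies, and $W$ exceeds both $M$ and the length bound of Proposition 4.1.

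By *depth* $v$ we mean the position of age $\lfloor X\exp(-v)\rfloor$. Depth 0 is position 1. On $[0,\log2]$, the derivative of $X\exp(-v)$ has absolute value between $X/2$ and $X$. In this range, depths at least $h$ apart are therefore at least 10 positions apart, and depths exactly $h$ apart are at most 20 positions apart.

The depths $0,h,\ldots,Wh$ thus cut $\omega$ into a word $\omega'$ of chunks. Take a rigid certificate $\gamma=\gamma_0\gamma_1\cdots$ for $\omega'$, of length at most $W$, and place $\gamma_m$ at home at depth $mh$. Conditions 1–3 hold.

Consider a link $e$ with $P_e(\gamma)$ nonempty, and let $\Delta$ be its displacement. Since $|\Delta|\le W$, Lemma 4.2 gives a sequence from 0 to $\tau=\Delta h$. To each term $v$ associate a copy of the packet $P_e(\gamma)$, in which the symbol coming from $\gamma_m$ lies at depth $v+mh$. The first copy is the packet sent from home. By rigidity, the last is the packet received at home.

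Write the other copies as relays, using one lane for each class in (c). By (b), all depths lie in $[0,\frac12+\eta]\subset[0,\log2]$. A copy spans less than $\eta$ in depth, so by (c) the copies in a lane do not overlap and the lane is sparse. This gives condition 4.

Send each copy to the next. If the increment is $\theta_{j'}-\theta_j+\epsilon$, with $|\epsilon|\le1/(2X)$, use the speeds $s=s_j$ and $s'=s_{j'}$. The unrounded ages $p,p'$ of a symbol and of its next copy satisfy $s'p'=sp\exp(-\epsilon)$. Hence

$$|sp-s'p'|\le sX\cdot2|\epsilon|\le2q.$$

Rounding down changes $sp-s'p'$ by less than $2q$, so (2) holds. For each label we now have a bijection between the two tracks that pairs equal symbols and satisfies (2). Every link therefore meshes, and by Lemma 3.3 the net accepts $\omega$ at time $T$. Theorem 1 is proved. ∎

## 5 THE SIZE OF THE NETWORK

We now prove Theorem 2. For $\ell\ge1$ and a function $\chi:\mathbb Z/2^\ell\to\{0,1\}$, form a word as follows. List the $2^\ell$ values of $\chi$. Then, for each $j=0,\ldots,\ell-1$, list the $2^\ell$ values of

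$$\chi(v)+\chi(v+2^j)\bmod2.$$

The word has length $n=(\ell+1)2^\ell$. Let $L$ consist of all these words. A multi-tape machine accepts $L$ in linear time: it finds $\ell$ by counting, and for each $j$ runs two heads, $2^j$ apart, over copies of the first list.

Fix $\ell$. Given a division of the $n$ positions into two sides, a *rectangle* is a set of words that is closed under joining the first side of one member to the second side of another. It is *balanced* if each side contains half of the positions of the first list.

**Lemma 5.1** A balanced rectangle inside $L$ contains at most a fraction $2^{-2^\ell/(4\ell)}$ of the words of $L$ of length $n$.

*Proof.* Let $U\subset\mathbb Z/2^\ell$ be the half on the first side. The quantity $|(U+s)\setminus U|$ is subadditive in $s$, and its average over $s$ is $2^\ell/4$. Each $s$ is a sum of distinct powers $2^j$. So for some $j$ there are at least $2^\ell/(4\ell)$ pairs $(v,v+2^j)$ with $v\in U$ and $v+2^j\notin U$. These pairs are disjoint.

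For each pair, consider $\chi(v)$, $\chi(v+2^j)$ and their listed sum. One of the first two is alone on its side. It is determined by the other side, and is therefore constant on the rectangle. A word of $L$ is determined by $\chi$, so the bound follows. ∎

**Lemma 5.2** For a commensurable net with $N\ge2$ processors and $T\ge n$, the words of length $n$ accepted at time $T$ form a union of at most $2^{O(T^{(N-2)/(N-1)}\log T)}$ balanced rectangles.

*Proof.* By merging processors of equal speed and adding idle ones, we may assume that $s_0<s_1<\cdots$. Write $z=\mu/\nu$ in lowest terms, with $0<\mu<\nu$. After clearing the denominators of the $b_j$ and $c_j$, the condition $y(T)=1$ reads

$$\sum_{m=0}^{S}C_mz^m=0,\qquad S=s_{N-1}T.$$

The $C_m$ are integers bounded by a constant $K$, and $C_m$ depends only on the inputs of those ages $i$ for which $m=s_ji$ for some $j$.

By Gauss's lemma, the condition holds exactly when $\nu Z-\mu$ divides $\sum C_mZ^m$ over the integers. This means that there are integers $d_m$ with $d_{-1}=d_S=0$ and

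$$C_m=\nu d_{m-1}-\mu d_m,\qquad m=0,\ldots,S. \tag{9}$$

Downward induction gives $|d_m|\le K$. We regard (9) as a system of constraints whose variables are the $d_m$ and the input vectors. Each variable has boundedly many values, and each constraint has boundedly many variables. Two constraints $m,m'\ge1$ share a variable only if $|m-m'|=1$ or $m/m'$ is a ratio of speeds.

Put $Y=\lceil T^{1/(N-1)}\rceil$. By Dirichlet's theorem on simultaneous approximation, there is an integer $1\le\xi\le Y^{N-2}$ such that every number

$$\xi\,\frac{\log(s_j/s_0)}{\log(s_1/s_0)}$$

is within $1/Y$ of an integer. (For $j=0,1$ this is automatic.) Let $\phi(m)=\xi\log m/\log(s_1/s_0)$. Put constraint 0 first, and order the others by the fractional part of $\phi(m)$.

Cut this order anywhere, say at fractional part $\phi_0$. Suppose that constraints $m,m'\ge1$ on opposite sides share a variable. Then $\phi(m)-\phi(m')$ is within $O(1/Y+\xi/m)$ of an integer. So, modulo 1, $\phi(m)$ is within this distance of 0 or of $\phi_0$.

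On a range $B\le m<2B$, the function $\phi$ increases by $O(\xi)$ in all, in steps of size $\Theta(\xi/B)$. Only $O(\xi+B/Y)$ values of $m$ in the range can therefore be that close to 0 or $\phi_0$. Summing over dyadic ranges, the number of variables shared across the cut is

$$O(\xi\log T+T/Y)=O(T^{(N-2)/(N-1)}\log T).$$

Assign the data bit of age $i$ to the side containing constraint $s_0i$. Distinct bits go to distinct constraints, so some cut is balanced. Now fix the values of all shared variables. Any two solutions with these values can be joined across the cut, so the words having such a solution form a rectangle. Taking all choices of the values proves the lemma. ∎

No word of $L$ of length $n$ can be accepted at a time $T<n$, since changing its last bit takes it out of $L$. So these words are covered by the rectangles of Lemma 5.2 for $n\le T\le t(n)$, and all of those rectangles lie inside $L$. By Lemma 5.1,

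$$t(n)\cdot2^{O(t(n)^{(N-2)/(N-1)}\log t(n))}\ \ge\ 2^{2^\ell/(4\ell)}.$$

Since $2^\ell/\ell=\Omega(n/\log^2n)$, Theorem 2 follows. ∎

## 6 THE UNIVERSAL NET

Theorem 1, applied to a universal machine, gives a fixed net of three unconnected linear processors whose acceptance problem is undecidable. We finish with the consequences announced in Section 1.2.

**Corollary 6.1** Linear nets accept exactly the recursively enumerable languages, and in polynomial time exactly NP. Three processors suffice in both cases. For $a\ge1$, a language is in $\mathrm{NTIME}(n^{a+\varepsilon})$ for every $\varepsilon>0$ if and only if, for every $\varepsilon>0$, some linear net accepts it in time $O(n^{a+\varepsilon})$.

*Proof.* Theorem 1 gives one direction of each statement. Conversely, a Turing Machine can guess $T$ and $G$, and compose the $T$ affine updates along a balanced binary tree. A product of $m$ updates has entries of $O(m)$ bits over a common denominator. With fast integer multiplication, this takes time $T\log^{O(1)}T$. ∎

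**Corollary 6.2** There is a fixed rational linear recurrence sequence $a_0,a_1,\ldots$ for which the following problem is NP-complete: given $t$ in unary and a rational number, is that number a subset sum of $a_0,\ldots,a_{t-1}$?

*Proof.* Take a net from Theorem 1. Let $b_{j,r}$ be the weight of guess line $r$ in processor $j$, for $0\le r<g$, and put

$$a_{gi+r}=\sum_jb_{j,r}\lambda_j^i.$$

This sequence satisfies the recurrence with characteristic polynomial $\prod_j(Z^g-\lambda_j)$. If $f_\omega(T)$ is the output under the zero guess, then

$$y(T)=f_\omega(T)+\sum_{0\le i<T}\ \sum_{0\le r<g}a_{gi+r}\,G_r(T-i). \tag{10}$$

Let $\mathcal M$ accept an NP-complete language within a polynomial time $M>|\omega|$. Take $\alpha=4$ and $T=\lceil c\rceil M^4$. Then $\mathcal M$ accepts $\omega$ exactly when $1-f_\omega(T)$ is a subset sum of the first $gT$ terms. The problem is in NP because $a_i$ has $O(i+1)$ bits. ∎

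**Corollary 6.3** There is a fixed rational system $x^+=Ax+bu$, with a single input $u\in\{0,1\}$, for which it is undecidable whether the first processor can be brought to 0 from a given rational initial state.

*Proof.* Use (10) for a machine that accepts an undecidable language. For $T\ge|\omega|$, the term $f_\omega(T)$ is a rational combination of 1 and the $\lambda_j^T$, with coefficients computable from $\omega$. Use this same expression for all $T\ge0$. For $T<|\omega|$, this amounts to giving the unread letters negative ages in the proof of Lemma 3.3. The last identity of (3) then fails, so no new acceptances appear.

The sequences $(a_i)$ and $t\mapsto f_\omega(\lceil t/g\rceil)-1$ both satisfy the fixed recurrence with characteristic polynomial $(Z^g-1)\prod_j(Z^g-\lambda_j)$. Hence a fixed single-input linear system, started in a state computable from $\omega$, has at time $t$ the output

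$$f_\omega(\lceil t/g\rceil)-1+\sum_{0\le i<t}a_i\,u(t-i).$$

After a change of basis, this output is the first processor. By (10) it equals $y(\lceil t/g\rceil)-1$ for some guess, with the missing guess bits taken to be 0. Every guess of length $T$ arises in this way for $t=gT$. So the first processor can reach 0 exactly when the machine accepts $\omega$. ∎
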